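\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation}{Notation}
\newcommand{\B}{\mathbf{B}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ob}{\overline{\Omega}}
\DeclareMathOperator{\dist}{dist}

\title[Neumann conditions and vanishing viscosity]{On the null-controllability cost of transport-diffusion equations with Neumann conditions and arbitrary Lipschitz velocity}
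\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35B25, 35K05, 93B05, 93C20}
\keywords{Uniform controllability, vanishing viscosity, reflected trajectories, Carleman estimate, Agmon inequality}

\begin{document}

\begin{abstract}
We study the null-controllability cost of a transport-diffusion equation with Neumann conditions in a bounded $C^2$ domain $\Omega\subset\R^d$, as the viscosity $\e$ tends to zero. The velocity $\B(x,t)$ is Lipschitz, and it need be neither tangential nor a gradient. The cost is governed by the backward trajectories of $\B$ reflected at the boundary. First, suppose that they all enter the control region $\omega$, to a fixed depth and within a fixed time. For large control times, bounded initial data are then controlled at bounded cost, and $L^2$ data at cost $O(\e^{-d/2})$. The $L^2$ cost is bounded if moreover $\B\cdot\n\ge0$. Second, the cost grows exponentially for every control time during which one reflected trajectory avoids $\overline\omega$. Finally, let $\B$ be independent of time, let $\omega\subset\subset\Omega$, and assume that no trajectory spends a positive time on $\partial\omega$. Then the $L^2$ cost is bounded for some control time if and only if every reflected trajectory meets $\omega$ and the attractor of the reflected flow does not touch $\partial\Omega$. The proofs use a Carleman estimate with two weights of different slopes and an Agmon inequality in $L^1$.
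\end{abstract}

\maketitle

\section{Introduction and main results}

A quantity that is carried by a fluid and diffuses weakly obeys a transport-diffusion equation with small viscosity. We ask when such a quantity can be brought to rest by a localized control whose size stays bounded as the viscosity disappears.

Throughout the paper, $\Omega\subset\R^d$, $d\ge1$, is a bounded connected open set of class $C^2$, with boundary $\Gamma$ and outward unit normal $\n$. The control region $\omega$ is a nonempty relatively open subset of $\Ob$. It can thus be any open subset of $\Omega$, and it may also contain a part of $\Gamma$. For $T>0$ we write $\Omega_T=\Omega\times(0,T)$, and we define $\omega_T$ and $\Gamma_T$ likewise. We consider
\begin{equation}\label{state}
\left\{\begin{aligned}
\partial_ty-\e\Delta y+\B(x,t)\cdot\nabla y&=u\one_\omega&&\text{in }\Omega_T,\\
\partial_\n y&=0&&\text{on }\Gamma_T,\\
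y(\cdot,0)&=y_0&&\text{in }\Omega,
\end{aligned}\right.
\end{equation}
where $\e\in(0,1]$. The standing assumption on the velocity is
\[
\B\in W^{1,\infty}(\R^d\times(0,\infty))^d .
\]

\begin{notation}
$\|\cdot\|_p$ is the norm of $L^p(\Omega)$, $B(x,r)$ is an open ball, and $|E|$ is the Lebesgue measure of $E$. We fix a bound $M\ge1$ for $|\B|$ and for its Lipschitz constant. Positive constants $C,c$ may change from line to line and never depend on $\e$. Measures are omitted from integrals.
\end{notation}

\begin{definition}
Let $N(y_0)$ be the least norm in $L^2(\omega_T)$ of a control for which $y(\cdot,T)=0$. The costs of null controllability for $L^2$ data and for bounded data are
\[
\K(\e,T,\omega):=\sup_{\|y_0\|_2\le1}N(y_0),\qquad \K_\infty(\e,T,\omega):=\sup_{\|y_0\|_\infty\le1}N(y_0).
\]
\end{definition}

The adjoint system is
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
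\partial_t\varphi+\e\Delta\varphi+\nabla\cdot(\varphi\B)&=0&&\text{in }\Omega_T,\\
(\e\nabla\varphi+\varphi\B)\cdot\n&=0&&\text{on }\Gamma_T,\\
\varphi(\cdot,T)&=\varphi_T\in L^2(\Omega).
\end{aligned}\right.
\end{equation}
A control $u$ drives $y_0$ to zero exactly when $\int_{\omega_T}u\varphi=-\int_\Omega y_0\varphi(\cdot,0)$ for all $\varphi_T$. By the usual duality argument,
\begin{equation}\label{dual}
\K=\sup_{\varphi_T\ne0}\frac{\|\varphi(\cdot,0)\|_2}{\|\varphi\|_{L^2(\omega_T)}},\qquad
\K_\infty=\sup_{\varphi_T\ne0}\frac{\|\varphi(\cdot,0)\|_1}{\|\varphi\|_{L^2(\omega_T)}}\le|\Omega|^{1/2}\K .
\end{equation}

The ordinary trajectories of $\B$ may leave $\Ob$, whereas the mass of $\varphi$ cannot. We therefore use \emph{reflected backward trajectories}. For $x_0\in\Ob$ and $t_0\ge0$, let $t\mapsto\Phi(t,t_0,x_0)$, $0\le t\le t_0$, be the Lipschitz curve in $\Ob$ such that
\begin{equation}\label{flow}
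\frac{d\Phi}{dt}=\B(\Phi,t)+\ell(t)\n(\Phi)\ \text{ a.e.},\qquad \Phi(t_0,t_0,x_0)=x_0,
\end{equation}
where $\ell\ge0$ and the last term vanishes when $\Phi\in\Omega$. This curve exists and is unique by Lemma \ref{lem:flow}. As $t$ decreases, it follows $-\B$ inside $\Omega$, and it slides along $\Gamma$ where $-\B$ points outwards.

\begin{definition}
Let $0<T_0\le T$ and $r_0>0$. We say that $(T,T_0,r_0)$ satisfies the \emph{reflected flushing condition} for $\omega$ if
\begin{equation}\label{RFC}\tag{RFC}
\forall x_0\in\Ob,\ \forall t_0\in[T_0,T],\ \exists t\in[t_0-T_0,t_0]:\quad \Ob\cap B(\Phi(t,t_0,x_0),r_0)\subset\omega .
\end{equation}
\end{definition}

\begin{remark}\label{rem:FC}
If $\B\cdot\n\ge0$ on $\Gamma_T$, then $\ell=0$ and $\Phi$ is the ordinary flow. The flushing condition used in \cite{E23,E24} asks that this flow send the ball $\overline B(x_0,r_0)$ into $\omega$. Since the inverse flow is Lipschitz, that condition implies \eqref{RFC} with radius $r_0e^{-MT_0}$.
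\end{remark}

Our first result gives upper bounds. Its first part needs no assumption on $\B\cdot\n$.

\begin{theorem}\label{thm:upper}
Let $T_0,r_0>0$. There exist $T_*>T_0$ and $C>0$, depending only on $\Omega,\omega,T_0,r_0,M$, with the following property. Let $T\ge T_*$, and assume that $(T,T_0,r_0)$ satisfies \eqref{RFC} for $\omega$.
\begin{enumerate}
\item For all $\e\in(0,1]$, we have $\K_\infty(\e,T,\omega)\le C$ and $\K(\e,T,\omega)\le C\e^{-d/2}$.
\item If $\B\cdot\n\ge0$ on $\Gamma\times[0,T_0]$, then $\K(\e,T,\omega)\le C$ for all $\e\in(0,1]$.
\item Let $\Sigma_-$ be the closure of $\{(x,t)\in\Gamma\times[0,T_0]:\B\cdot\n<0\}$. Suppose that there is $T_1\ge T_0$ such that $T\ge T_*+T_1$ and
\[
(\Phi(t,T_1,x),t)\notin\Sigma_-\qquad\text{for all }x\in\Ob,\ t\in[0,T_0].
\]
Then $\sup_{0<\e\le1}\K(\e,T,\omega)<\infty$.
\end{enumerate}
\end{theorem}

Our second result gives lower bounds, with no restriction on the control time. Parts (3b) and (4) describe an obstruction that can occur even under \eqref{RFC}: the adjoint state is compressed against $\Gamma$, which increases its $L^2$ norm but not its mass.

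\begin{theorem}\label{thm:lower}
Let $T>0$, $x_0\in\Ob$ and $\Phi(t):=\Phi(t,T,x_0)$.
\begin{enumerate}
\item If $\Phi(t)\notin\overline\omega$ for all $t\in[0,T]$, there is $c>0$ such that $\K\ge e^{c/\e}$ and $\K_\infty\ge e^{c/\e}$ for small $\e$.
\end{enumerate}
Assume in addition, for the remaining statements, that $\omega\subset\subset\Omega$.
\begin{enumerate}\setcounter{enumi}{1}
\item One always has $\liminf_{\e\to0}\K(\e,T,\omega)>0$.
\item One has $\K(\e,T,\omega)\to\infty$ as $\e\to0$ in each of the following cases:
\begin{enumerate}
\item the set $\{t\in[0,T]:\Phi(t)\in\overline\omega\}$ has measure zero;
\item $\Phi(0)\in\Gamma$, and $\Phi(t)\in\Omega$ for all small $t>0$.
\end{enumerate}
\item If $\Phi(t)\in\Gamma$ for all small $t\ge0$ and $\B(\Phi(0),0)\cdot\n(\Phi(0))<0$, then $\K(\e,T,\omega)\ge c\,\e^{-1/4}$ for small $\e$.
\end{enumerate}
\end{theorem}

When $\B=\B(x)$, the two theorems combine into a characterization. In this case $\Psi_t(x):=\Phi(0,t,x)$, $t\ge0$, is a continuous semiflow on $\Ob$. Its attractor is $\mathcal A:=\bigcap_{t\ge0}\Psi_t(\Ob)$. We consider the conditions
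\begin{enumerate}
\item[(G1)] every orbit $\{\Psi_t(x):t\ge0\}$, $x\in\Ob$, meets $\omega$;
\item[(G2)] $\mathcal A\cap\Gamma=\varnothing$.
\end{enumerate}

\begin{theorem}\label{thm:iff}
Let $\B$ be independent of time and let $\omega\subset\subset\Omega$.
\begin{enumerate}
\item If \textup{(G1)} and \textup{(G2)} hold, then $\sup_{0<\e\le1}\K(\e,T,\omega)<\infty$ for all large $T$.
\item If \textup{(G1)} holds and \textup{(G2)} fails, then $\K(\e,T,\omega)\to\infty$ as $\e\to0$ for every $T>0$. For large $T$ one still has $\K_\infty\le C$ and $\K\le C\e^{-d/2}$.
\item Assume that $\{t\ge0:\Psi_t(x)\in\partial\omega\}$ has measure zero for every $x\in\Ob$. Then $\K(\e,T,\omega)$ stays bounded as $\e\to0$ for some $T$ if and only if \textup{(G1)} and \textup{(G2)} hold.
\item Without the assumption on $\partial\omega$, conditions \textup{(G1)} and \textup{(G2)} hold if and only if $\K(\e,T,\omega')$ stays bounded as $\e\to0$ for some $T$ and some open set $\omega'\subset\subset\omega$.
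\end{enumerate}
\end{theorem}

The bounded, polynomial and exponential regimes all occur in one family of affine fields.

\begin{example}\label{ex}
Let $\Omega$ be the unit disc, $x_*=(\frac12,0)$, and let $\omega\subset\subset\Omega$ be an open neighbourhood of the segment $[0,x_*]$. With $x^\perp=(-x_2,x_1)$, take
\[
\B(x)=-(x-x_*)^\perp-\alpha(x-x_*)\qquad\text{near }\Ob .
\]
This field is not a gradient. On $\Gamma$, the function $\B\cdot\n=\frac12x_2-\alpha(1-\frac12x_1)$ changes sign when $|\alpha|<1/\sqrt3$. For $T$ large and $\e\to0$, we show in Section \ref{sec:ex} that:
\begin{itemize}
\item if $\alpha<0$, then $\K$ is bounded;
\item if $\alpha=0$, then $\K\to\infty$ and $\K\le C\e^{-1}$;
\item if $\alpha>0$ is small, then $c\,\e^{-1/4}\le\K\le C\e^{-1}$;
\item if $\alpha\ge1/\sqrt3$, then $\K\ge e^{c/\e}$.
\end{itemize}
In the first three cases $\K_\infty$ is bounded.
\end{example}

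For Dirichlet conditions and Lipschitz velocities, Guerrero and Lebeau \cite{GL} proved that the cost is bounded in large time under a flushing condition. They also proved exponential growth when a trajectory stays in $\Omega$ away from the control, and they raised the Neumann problem in \cite[Remark 3]{GL}. B\'arcena-Petisco \cite{BP} studied Neumann and Robin conditions for a constant velocity, and gave Neumann examples with exponential cost for every control time. Autonomous gradient fields are treated in \cite{ECOCV}.

The closest works are two papers of Et-tahri, B\'arcena-Petisco, Boutaayamou and Maniar. The main theorem of \cite{E23} bounds $\K$ under the flushing condition when $\B\cdot\n=0$ and $\omega\subset\subset\Omega$. As its authors later observed \cite[Remark 2]{E24}, these hypotheses are incompatible, because a tangential flow leaves $\Gamma$ invariant. In \cite[Theorem 1]{E24} they obtained the bound for $\B=\nabla f$ with $f\in W^{2,\infty}$ and $\partial_\n f\ge c>0$, and they left the non-gradient case open. Both papers also prove exponential growth for small $T$ when an interior trajectory avoids $\overline\omega$. That result requires less regularity of $\Omega$ and $\B$ than we assume.

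Our contribution is as follows. By Remark \ref{rem:FC}, Theorem \ref{thm:upper}(2) contains both positive results, and it needs neither the gradient structure nor the strict sign. It covers tangential fields as well, with a control region that reaches $\Gamma$. Parts (1) and (3) allow $\B\cdot\n$ to change sign, and Theorem \ref{thm:iff} identifies the right geometric condition for autonomous fields. Theorem \ref{thm:lower}(1) holds for every $T$. It shows that the cost is exponentially large for every tangential field when $\omega\subset\subset\Omega$, a case left open in \cite[Remark 2]{E24}. Theorem \ref{thm:lower}(2) shows that the decay $\K\le Ce^{-c/\e}$, proposed in the first open problem of \cite{E23}, never holds for such $\omega$.

The general strategy for the upper bounds is that of \cite{GL}, also followed in \cite{E23,E24}: an observability constant $e^{C/\e}$ is compensated by repeated exponential dissipation. The obstacle pointed out in \cite{E24} is a boundary term in the Carleman estimate. For Neumann problems, it is classical to add two estimates whose weights have opposite normal derivatives, so that the boundary terms cancel \cite{FI,CIK,FGGP}. We use instead the slopes $1$ and $-\frac12$, and we add the estimates with coefficients $1$ and $4$. The boundary terms then form a positive definite expression, which absorbs all the terms created by $\B$.

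For the dissipation we work in $L^1$, where compression against $\Gamma$ does not increase the norm. Estimates in $L^1$ were used for positive solutions of gradient flows by Laurent and L\'eautaud \cite{LL}. Our Agmon inequality is an analytic form of the concentration of reflected diffusions with small noise \cite{AO}, and its weight borrows a device of Lions and Sznitman \cite{LS}. We also use Nash's method \cite{Nash} and a barrier of Krylov--Safonov type \cite{KS}.

The study of this singular limit began with Coron and Guerrero \cite{CG}, in one dimension. The minimal time of uniform controllability for their problem was estimated in \cite{Glass,Lissy}, among other works, and was recently determined by Koike and Laheurte \cite{KL}. For variable fields it can be much larger than the flushing time \cite{LL}. We do not try to optimize $T_*$.

Section \ref{sec:flow} deals with reflected trajectories, and Section \ref{sec:wp} with well-posedness and energy estimates. The Agmon inequality, the dissipation result and the Carleman estimate are proved in Sections \ref{sec:agmon}, \ref{sec:diss} and \ref{sec:carl}. Section \ref{sec:proofs} contains the proofs of the theorems, and Section \ref{sec:open} lists some open problems.

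\section{Preliminary results on reflected trajectories}\label{sec:flow}

From now on we reverse time and put $b(x,t):=-\B(x,T-t)$. A \emph{trajectory} is a Lipschitz curve $\gamma$ in $\Ob$, defined on a subinterval of $[0,T]$, such that
\begin{equation}\label{traj}
\dot\gamma=b(\gamma,t)-\ell(t)\n(\gamma)\ \text{ a.e.},\qquad \ell\ge0,\qquad \ell=0\text{ when }\gamma\in\Omega .
\end{equation}
Thus $\gamma(t)=\Phi(T-t,T-s,\gamma(s))$ for $t\ge s$.

The signed distance to $\Gamma$, counted positively in $\Omega$, is $C^2$ near $\Gamma$. By truncating it we obtain a function $D\in C^2(\R^d)$ that equals the signed distance near $\Gamma$, is positive in $\Omega$ and negative outside $\Ob$, is locally constant away from $\Gamma$, and satisfies $|\nabla D|\le1$. Since $\nabla D=-\n$ on $\Gamma$, Taylor's formula gives $C_0>0$ such that
\begin{equation}\label{sphere}
(x-y)\cdot\n(y)\le C_0|x-y|^2\qquad\text{for }x\in\Ob,\ y\in\Gamma .
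\end{equation}
The next lemma is a classical case of the Skorokhod problem \cite{LS}. We include its short proof.

\begin{lemma}\label{lem:flow}
For each $x_0\in\Ob$ and $s\in[0,T]$, there is a unique trajectory on $[s,T]$ with $\gamma(s)=x_0$. Almost everywhere on $\{\gamma\in\Gamma\}$ one has $\ell=b\cdot\n$. In particular $\ell\le M$ and $|\dot\gamma|\le M$. If $\tilde\gamma$ is a trajectory of another field $\tilde b$ with the same bound $M$, then
\begin{equation}\label{stab}
|\gamma(t)-\tilde\gamma(t)|\le e^{C(t-s)}\big(|\gamma(s)-\tilde\gamma(s)|+\|b-\tilde b\|_{L^\infty(\Omega_T)}\big).
\end{equation}
\end{lemma}

\begin{proof}
When $\gamma(t)\in\Gamma$, the function $D\circ\gamma$ has a minimum at $t$. Hence $\dot\gamma\cdot\n=0$ at almost every such time, which gives the formula for $\ell$ and the two bounds. By \eqref{traj} and \eqref{sphere},
\[
\frac{d}{dt}|\gamma-\tilde\gamma|^2\le C|\gamma-\tilde\gamma|^2+\|b-\tilde b\|_{L^\infty(\Omega_T)}^2 .
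\]
This proves \eqref{stab} and uniqueness.

For existence, solve $\dot\gamma_i=b(\gamma_i,t)+\ell_i\nabla D(\gamma_i)$ with $\gamma_i(s)=x_0$ and $\ell_i=i\max(-D(\gamma_i),0)$. Near $\Gamma$ we have $\frac d{dt}D(\gamma_i)\ge\ell_i-M$. So, for large $i$, $D(\gamma_i)\ge-M/i$ and $\ell_i\le M$. Along a subsequence, $\gamma_i$ converges uniformly and $\ell_i$ converges weakly-$*$ in $L^\infty$. The limits satisfy \eqref{traj}.
\end{proof}

\begin{proposition}\label{prop:aut}
Let $\B=\B(x)$ and $\omega\subset\Omega$, and assume \textup{(G1)}. There are $T_0,r_0>0$ and an open set $\omega'\subset\subset\omega$ such that $(T,T_0,r_0)$ satisfies \eqref{RFC} for $\omega'$, and hence for $\omega$, for every $T\ge T_0$.
\end{proposition}

\begin{proof}
For $x\in\Ob$, choose $t_x\ge0$ and $r_x>0$ with $B(\Psi_{t_x}(x),3r_x)\subset\omega$. By \eqref{stab}, $\Psi_{t_x}$ maps a neighbourhood of $x$ in $\Ob$ into $B(\Psi_{t_x}(x),r_x)$. Finitely many of these neighbourhoods cover $\Ob$. For the corresponding points $x$, take $T_0=1+\max t_x$, $r_0=\min r_x$ and $\omega'=\bigcup B(\Psi_{t_x}(x),2r_x)$. The conclusion follows from $\Phi(t,t_0,x_0)=\Psi_{t_0-t}(x_0)$.
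\end{proof}

\section{Well-posedness and energy estimates for the adjoint system}\label{sec:wp}

The function $\rho(t):=\varphi(\cdot,T-t)$ solves
\begin{equation}\label{FP}
\partial_t\rho-\e\Delta\rho+\nabla\cdot(\rho b)=0\ \text{ in }\Omega_T,\qquad \e\partial_\n\rho=(b\cdot\n)\rho\ \text{ on }\Gamma_T .
\end{equation}
By Lions' theorem, each datum $\rho(s)\in L^2(\Omega)$ gives a unique weak solution, which belongs to $C([s,T];L^2(\Omega))\cap L^2(s,T;H^1(\Omega))$ and satisfies
\begin{equation}\label{weak}
\langle\partial_t\rho,v\rangle+\int_\Omega(\e\nabla\rho-\rho b)\cdot\nabla v=0\qquad\text{for all }v\in H^1(\Omega).
\end{equation}
We write $\rho(t)=U(t,s)\rho(s)$. Testing with the negative part of $\rho$ shows that $U(t,s)$ preserves nonnegativity. Testing with $1$ shows that it preserves the integral. Therefore
\begin{equation}\label{markov}
|U(t,s)f|\le U(t,s)|f|,\qquad \|U(t,s)f\|_1\le\|f\|_1 .
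\end{equation}
If $\psi$ is Lipschitz in $(x,t)$ and has bounded second derivatives in $x$, then \eqref{weak} gives
\begin{equation}\label{test}
\frac d{dt}\int_\Omega\rho\psi=\int_\Omega\rho\,\mathcal L\psi-\e\int_\Gamma\rho\,\partial_\n\psi,\qquad \mathcal L:=\partial_t+b\cdot\nabla+\e\Delta .
\end{equation}

We shall also need the regularity
\begin{equation}\label{reg}
\rho\in H^1(s',T;L^2(\Omega))\cap L^2(s',T;H^2(\Omega))\qquad\text{for every }s'>s .
\end{equation}
The bilinear form in \eqref{weak} is the sum of two forms. The first, $\e\int_\Omega\nabla\rho\cdot\nabla v-\int_\Gamma(b\cdot\n)\rho v$, is symmetric, bounded and quasi-coercive on $H^1$, and Lipschitz in time. The second, $\int_\Omega\nabla\cdot(\rho b)v$, is bounded on $H^1\times L^2$. For such forms, solutions with data in $H^1$ satisfy $\partial_t\rho\in L^2(L^2)$ \cite[Theorem 4.2]{ADLO}. This applies here, since $\rho(t)\in H^1$ for almost every $t$. It follows that $\Delta\rho\in L^2(L^2)$ and $\partial_\n\rho\in L^2(H^{1/2}(\Gamma))$. The $H^2$ regularity of the Neumann problem in $C^2$ domains \cite[Chapter 2]{Gr} then gives \eqref{reg}.

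Nash's inequality $\|f\|_2^{1+2/d}\le C\|f\|_{H^1(\Omega)}\|f\|_1^{2/d}$ and Young's inequality give
\begin{equation}\label{nash}
\|f\|_2^2\le\delta^2\|\nabla f\|_2^2+C\delta^{-d}\|f\|_1^2\qquad\text{for }f\in H^1(\Omega),\ 0<\delta\le1 .
\end{equation}

\begin{lemma}\label{lem:energy}
Let $\rho$ solve \eqref{FP} on $[s,t]$, and let $E=\|\rho\|_2^2$. Then
\begin{gather}
E'+\e\|\nabla\rho\|_2^2\le M^2\e^{-1}E,\label{en0}\\
\|\rho(t)\|_2\le e^{-(t-s)/\e}\|\rho(s)\|_2+C\e^{-d/2}\|\rho(s)\|_1,\label{en1}
\end{gather}
with $C=C(\Omega,M)$. If $\chi:\Ob\times[s,t]\to[0,1]$ is Lipschitz and $\chi\,b\cdot\n\le0$ on $\Gamma\times[s,t]$, then
\begin{equation}\label{en2}
E'+\e\|\nabla\rho\|_2^2\le CE+C\e^{-d-1}\|(1-\chi)\rho\|_1^2,
\end{equation}
where $C$ depends also on the Lipschitz constant of $\chi$.
\end{lemma}

\begin{proof}
Testing with $\rho$ gives $E'+2\e\|\nabla\rho\|_2^2=2\int_\Omega\rho\,b\cdot\nabla\rho$, and \eqref{en0} follows. Applying \eqref{nash} with $\delta^2=\e^2/(M^2+2)$, and then \eqref{markov}, we get
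\[
E'+2\e^{-1}E\le C\e^{-d-1}\|\rho(s)\|_1^2 .
\]
This implies \eqref{en1}. For \eqref{en2}, we split $b=\chi b+(1-\chi)b$. We have
\begin{align*}
2\int_\Omega\chi\rho\,b\cdot\nabla\rho&=\int_\Gamma\chi(b\cdot\n)\rho^2-\int_\Omega\nabla\cdot(\chi b)\rho^2\le CE,\\
2\int_\Omega(1-\chi)\rho\,b\cdot\nabla\rho&\le\frac\e2\|\nabla\rho\|_2^2+\frac{2M^2}\e\|(1-\chi)\rho\|_2^2 .
\end{align*}
By \eqref{nash} with $f=(1-\chi)\rho$ and $\delta=\e/(3M)$, the last term is at most
\[
\frac\e2\|\nabla\rho\|_2^2+CE+C\e^{-d-1}\|(1-\chi)\rho\|_1^2 .\qedhere
\]
\end{proof}

\section{An Agmon inequality in $L^1$}\label{sec:agmon}

The following inequality holds up to the boundary, whatever the sign of $b\cdot\n$ and the length of the time interval.

\begin{proposition}\label{prop:agmon}
There is $k=k(\Omega,M)>0$ such that, with $a(t):=e^{-k(1+t)}$,
\begin{equation}\label{agmon}
\int_\Omega|U(t,s)f|\,e^{a(t-s)|x-\gamma(t)|^2/\e}\le e^{k(t-s)}\int_\Omega|f|\,e^{|x-\gamma(s)|^2/\e}
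\end{equation}
for every trajectory $\gamma$ on $[s,t]$ and every $f\in L^2(\Omega)$.
\end{proposition}

\begin{proof}
By \eqref{markov} we may assume $f\ge0$. Put $\Lambda(x,t):=e^{-2C_0D(x)}|x-\gamma(t)|^2$. For $x\in\Gamma$, inequality \eqref{sphere} gives
\[
\partial_\n\Lambda=2(x-\gamma)\cdot\n(x)+2C_0|x-\gamma|^2\ge0 .
\]
For $x\in\Omega$, the same inequality and Lemma \ref{lem:flow} give
\begin{align*}
(\partial_t+b\cdot\nabla)|x-\gamma|^2&=2(x-\gamma)\cdot\big(b(x,t)-b(\gamma,t)\big)+2\ell\,(x-\gamma)\cdot\n(\gamma)\\
&\le2M(1+C_0)|x-\gamma|^2 .
\end{align*}
Since $\Omega$ is bounded, we can therefore choose $k$ such that, in $\Omega$,
\[
\partial_t\Lambda+b\cdot\nabla\Lambda+|\nabla\Lambda|^2\le k\Lambda,\qquad|\Delta\Lambda|\le k,\qquad e^{-k}\le e^{-2C_0D}\le1 .
\]
Then $\theta:=e^{-k(t-s)}\Lambda$ satisfies $\partial_t\theta+b\cdot\nabla\theta+|\nabla\theta|^2\le0$. Hence $\psi:=e^{\theta/\e}$ satisfies $\mathcal L\psi\le k\psi$ in $\Omega$ and $\partial_\n\psi\ge0$ on $\Gamma$. We conclude by \eqref{test} and Gr\"onwall's lemma.
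\end{proof}

Taking $\delta^2=c=a(T')r^2/2$, we obtain the following consequence.

\begin{corollary}\label{cor:tube}
Let $r,T'>0$. There are $\delta,c,C>0$, depending only on $\Omega,M,r,T'$, such that
\[
\int_{\Omega\setminus B(\gamma(t),r)}|U(t,s)f|\le Ce^{-c/\e}\|f\|_1
\]
whenever $\gamma$ is a trajectory, $0\le t-s\le T'$, and $f$ vanishes outside $B(\gamma(s),\delta)$.
\end{corollary}

We apply this to a general $f$ by \emph{decomposing $f$ at scale $\delta$}. This means that we partition $\Omega$ into finitely many measurable sets $Q_i$ of diameter less than $\delta$, and we attach to $f_i=f\one_{Q_i}$ a trajectory $\gamma_i$ with $\gamma_i(s)\in Q_i$. Note that $\sum_i\|f_i\|_1=\|f\|_1$.

\section{A dissipation result}\label{sec:diss}

In this section we assume \eqref{RFC}, and constants depend only on $\Omega,M,T_0,r_0$. Fix an integer $N\ge2$ such that $h:=T_0/N\le r_0/(4M)$. For $s\in[0,T-T_0]$ and $\sigma\in(0,h)$, we set
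\[
\sigma_j:=s+\sigma+jh,\qquad 0\le j\le J:=N-2 .
\]
We split the solution according to the last of these times at which it is seen in $\omega$.

\begin{proposition}\label{prop:diss}
There are $c_0,C>0$ such that, for every solution $\rho$ of \eqref{FP} and all $s,\sigma$ as above,
\begin{equation}\label{split}
|\rho(s+T_0)|\le g_\sigma+\sum_{j=0}^JU(s+T_0,\sigma_j)\big(\one_\omega|\rho(\sigma_j)|\big),
\end{equation}
where $g_\sigma\ge0$ satisfies
\begin{equation}\label{gsmall}
\|g_\sigma\|_1\le Ce^{-c_0/\e}\|\rho(s)\|_1,\qquad\|g_\sigma\|_2\le C\e^{-d/2}e^{-c_0/\e}\|\rho(s)\|_2 .
\end{equation}
In particular,
\begin{equation}\label{diss}
\|\rho(s+T_0)\|_1\le Ce^{-c_0/\e}\|\rho(s)\|_1+C\|\rho\|_{L^2(\omega_T)} .
\end{equation}
\end{proposition}

\begin{proof}
Define order-preserving operators by
\[
P_0:=\one_{\Omega\setminus\omega}U(\sigma_0,s),\qquad P_j:=\one_{\Omega\setminus\omega}U(\sigma_j,\sigma_{j-1})P_{j-1}.
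\]
By \eqref{markov},
\[
|\rho(\sigma_j)|\le\one_\omega|\rho(\sigma_j)|+\one_{\Omega\setminus\omega}U(\sigma_j,\sigma_{j-1})|\rho(\sigma_{j-1})|,
\]
with the convention $\sigma_{-1}=s$. By induction,
\[
|\rho(\sigma_j)|\le P_j|\rho(s)|+\sum_{i=0}^jU(\sigma_j,\sigma_i)\big(\one_\omega|\rho(\sigma_i)|\big).
\]
This proves \eqref{split} with $g_\sigma:=U(s+T_0,\sigma_J)P_Jf$, where $f:=|\rho(s)|$.

Decompose $f$ at the scale $\delta$ given by Corollary \ref{cor:tube} for $r=r_0/2$ and $T'=T_0$. Every time in $[s,s+T_0]$ is within $2h$ of some $\sigma_j$, and trajectories have speed at most $M$. So \eqref{RFC} provides, for each $i$, an index $j$ with $\Ob\cap B(\gamma_i(\sigma_j),r_0/2)\subset\omega$. For this index,
\[
\|P_Jf_i\|_1\le\|P_jf_i\|_1\le\|\one_{\Omega\setminus\omega}U(\sigma_j,s)f_i\|_1\le Ce^{-c/\e}\|f_i\|_1 .
\]
Summing over $i$ gives $\|P_Jf\|_1\le Ce^{-c/\e}\|f\|_1$. Moreover $0\le P_Jf\le U(\sigma_J,s)f$, so $\|P_Jf\|_2\le C\e^{-d/2}\|f\|_2$ by \eqref{en1}. Since $s+T_0-\sigma_J\ge h$, estimates \eqref{markov} and \eqref{en1} give \eqref{gsmall} with $c_0=\min(c,h)$.

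Finally, take the $L^1$ norm in \eqref{split} and average over $\sigma$. We obtain \eqref{diss} because
\begin{equation}\label{average}
\frac1h\int_0^h\sum_{j=0}^J\|\rho(\sigma_j)\|_{L^2(\omega)}\,d\sigma\le\frac{\sqrt{T_0}}h\|\rho\|_{L^2(\omega_T)} .\qedhere
\end{equation}
\end{proof}

\section{A Carleman estimate for an arbitrary Lipschitz transport}\label{sec:carl}

In this section $T\ge1$, and we work on $\Omega_1=\Omega\times(0,1)$. No flushing condition is assumed. Constants depend only on $\Omega,\omega,M$, and the letter $s\ge1$ denotes the Carleman parameter.

Fix a nonempty open set $\omega'\subset\subset\omega\cap\Omega$. By \cite[Lemma 1.1]{FI}, there is $\eta\in C^2(\Ob)$ such that
\[
0<\eta\le1\text{ in }\Omega,\qquad\eta=0\text{ on }\Gamma,\qquad\nabla\eta\ne0\text{ on }\Ob\setminus\omega' .
\]
For $\lambda\ge1$ and $j=1,2$, we define
\[
\eta_1:=\eta,\quad\eta_2:=-\frac\eta2,\quad\beta_j:=e^{\lambda\eta_j}-e^{2\lambda},\quad\tau(t):=\frac s{\e\,t(1-t)},\quad\phi_j:=\tau\beta_j .
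\]
Thus $\phi_2\le\phi_1<0$, and $\phi_1=\phi_2$ on $\Gamma_1$. We also set $L:=\e^{-1}(\partial_t+b\cdot\nabla)-\Delta$.

\begin{proposition}\label{prop:carl}
There are $\lambda,s_0,C\ge1$ such that, for all $s\ge s_0$ and $\e\in(0,1]$,
\begin{equation}\label{carl}
\int_{\Omega_1}\tau^3e^{2\phi_1}w^2\le C\int_{\Omega_1}e^{2\phi_1}|Lw|^2+C\int_{\omega_1}\tau^3e^{2\phi_1}w^2
\end{equation}
for every $w\in H^1(0,1;L^2(\Omega))\cap L^2(0,1;H^2(\Omega))$ that vanishes for $t$ near $0$ and $1$ and satisfies $\e\partial_\n w=(b\cdot\n)w$ on $\Gamma_1$.
\end{proposition}

\begin{proof}
\textbf{Step 1. Choice of $\lambda$.}
Let $m_j:=2\lambda^2e^{\lambda\eta_j}|\nabla\eta_j|^2\in C^1(\Ob)$. For $v\in\R^d$, put
\begin{align*}
G_j(v)&:=2\nabla^2\beta_j(v,v)+(m_j-\Delta\beta_j)|v|^2,\\
H_j&:=2\nabla^2\beta_j(\nabla\beta_j,\nabla\beta_j)+(\Delta\beta_j-m_j)|\nabla\beta_j|^2 .
\end{align*}
We have $\nabla\beta_j=\lambda e^{\lambda\eta_j}\nabla\eta_j$ and $\nabla^2\beta_j=e^{\lambda\eta_j}(\lambda^2\nabla\eta_j\otimes\nabla\eta_j+\lambda\nabla^2\eta_j)$. Hence, with $C$ independent of $\lambda$,
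\[
G_j(v)\ge e^{\lambda\eta_j}\big(\lambda^2|\nabla\eta_j|^2-C\lambda\big)|v|^2,\qquad
H_j\ge e^{\lambda\eta_j}\big(\lambda^2|\nabla\eta_j|^2-C\lambda\big)|\nabla\beta_j|^2 .
\]
We fix $\lambda$ so large that
\begin{equation}\label{convex}
G_j(v)\ge c|v|^2\quad\text{and}\quad H_j\ge c\qquad\text{on }\Ob\setminus\omega',\quad j=1,2 .
\end{equation}
From now on constants, including those in $O(\cdot)$, may depend on $\lambda$ but not on $s$ or $\e$.

\smallskip\textbf{Step 2. The conjugated operator.}
We omit the index $j$ in this step and the next. The function $\psi:=e^\phi w$ satisfies
\begin{equation}\label{conj}
e^\phi Lw=S\psi+A\psi+\tau(\Delta\beta-m)\psi\ \text{ in }\Omega_1,\qquad\partial_\n\psi=\mu\psi\ \text{ on }\Gamma_1,
\end{equation}
where
\begin{gather*}
S\psi:=-\Delta\psi-q\psi,\qquad A\psi:=\e^{-1}\partial_t\psi+V\cdot\nabla\psi+\tau m\psi,\\
q:=|\nabla\phi|^2+\e^{-1}(\partial_t\phi+b\cdot\nabla\phi),\qquad V:=2\nabla\phi+\e^{-1}b,\qquad\mu:=\partial_\n\phi+\e^{-1}b\cdot\n .
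\end{gather*}
The definition of $\tau$ gives
\[
\tau\ge s,\qquad\e^{-1}\le\tau/s,\qquad\e^{-1}|\tau'|\le\tau^2/s,\qquad\e^{-2}|\tau''|\le2\tau^3/s^2 .
\]
Since $b$ is Lipschitz in $(x,t)$, it follows that
\begin{equation}\label{sizes}
\begin{gathered}
q=\tau^2|\nabla\beta|^2+O(\tau^2/s),\qquad V=2\tau\nabla\beta+O(\tau/s),\qquad\mu=\tau\partial_\n\beta+O(\tau/s),\\
\e^{-1}\partial_tq=O(\tau^3/s),\qquad\e^{-1}\partial_t\mu=O(\tau^2/s).
\end{gathered}
\end{equation}
The expansions of $q$ and $V$ remain valid after one differentiation in $x$.

\smallskip\textbf{Step 3. The mixed term.}
We first claim that
\begin{equation}\label{time}
-\int_{\Omega_1}\Delta\psi\,\partial_t\psi=\frac12\int_{\Gamma_1}\partial_t\mu\,\psi^2 .
\end{equation}
Indeed, replace $\partial_t\psi$ by $(\psi(t+h)-\psi(t-h))/(2h)$ and use Green's formula. The interior term vanishes after a translation in time. The boundary term equals
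\[
\int_{\Gamma_1}\frac{\mu(t+h)-\mu(t)}{2h}\,\psi(t)\psi(t+h).
\]
As $\mu$ is Lipschitz in $t$ on the support of $\psi$, letting $h\to0$ proves \eqref{time}.

The other integrations by parts are justified by the regularity of $w$:
\begin{align*}
-\int_{\Omega_1}\Delta\psi\,V\cdot\nabla\psi&=\int_{\Omega_1}\Big(\sum_{i,l}\partial_iV_l\,\partial_i\psi\,\partial_l\psi-\frac{\nabla\cdot V}2|\nabla\psi|^2\Big)+\int_{\Gamma_1}\Big(\frac{V\cdot\n}2|\nabla\psi|^2-\mu\psi\,V\cdot\nabla\psi\Big),\\
-\int_{\Omega_1}\Delta\psi\,\tau m\psi&=\int_{\Omega_1}\big(\tau m|\nabla\psi|^2+\tau\psi\nabla m\cdot\nabla\psi\big)-\int_{\Gamma_1}\tau m\mu\psi^2,\\
-\int_{\Omega_1}q\psi\,A\psi&=\int_{\Omega_1}\Big(\frac{\partial_tq}{2\e}+\frac{\nabla\cdot(qV)}2-\tau mq\Big)\psi^2-\int_{\Gamma_1}\frac{V\cdot\n}2\,q\psi^2 .
\end{align*}
Write $W:=\tau|\nabla\psi|^2+\tau^3\psi^2$, and note that $\tau|\psi||\nabla\psi|\le W/s$. Adding these identities to $\e^{-1}$ times \eqref{time}, and using \eqref{sizes}, we obtain
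\begin{equation}\label{mixed}
\int_{\Omega_1}S\psi\,A\psi\ge\int_{\Omega_1}\Big(\tau G(\nabla\psi)+\tau^3H\psi^2-\frac CsW\Big)+\int_{\Gamma_1}I,
\end{equation}
where
\[
I:=\frac{V\cdot\n}2\big(|\nabla\psi|^2-q\psi^2\big)-\mu\psi\,V\cdot\nabla\psi+\Big(\frac{\partial_t\mu}{2\e}-\tau m\mu\Big)\psi^2 .
\]

\smallskip\textbf{Step 4. The boundary terms.}
On $\Gamma_1$ we have $\nabla\phi_j=\nu_j\n$, where
\[
\nu_1=-\nu,\qquad\nu_2=\frac\nu2,\qquad\nu:=\lambda\tau|\nabla\eta|\ge c\tau .
\]
The functions $\psi_1$ and $\psi_2$ have the same trace $\psi$ and the same tangential gradient $\nabla_\Gamma\psi$. Moreover $\nabla\psi_j=\nabla_\Gamma\psi+\mu_j\psi\,\n$. By \eqref{sizes},
\begin{align*}
|\nabla\psi_j|^2-q_j\psi^2&=|\nabla_\Gamma\psi|^2+O(\tau^2/s)\psi^2,\\
\mu_j\psi\,V_j\cdot\nabla\psi_j&=2\nu_j^3\psi^2+O(\tau^3/s)\psi^2+O(\tau^2/s)|\psi||\nabla_\Gamma\psi| .
\end{align*}
The last term of $I_j$ is $O(\tau^2)\psi^2$, hence $O(\tau^3/s)\psi^2$. Thus
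\[
I_j=\nu_j|\nabla_\Gamma\psi|^2-2\nu_j^3\psi^2+O(1/s)\big(\tau|\nabla_\Gamma\psi|^2+\tau^3\psi^2\big).
\]
Since $\nu_1+4\nu_2=\nu$ and $-2(\nu_1^3+4\nu_2^3)=\nu^3$, we conclude that, for $s$ large,
\begin{equation}\label{positive}
I_1+4I_2\ge\nu|\nabla_\Gamma\psi|^2+\nu^3\psi^2-\frac Cs\big(\tau|\nabla_\Gamma\psi|^2+\tau^3\psi^2\big)\ge0 .
\end{equation}

\smallskip\textbf{Step 5. Conclusion.}
By \eqref{conj},
\[
\int_{\Omega_1}\big(|S_j\psi_j|^2+2S_j\psi_j\,A_j\psi_j\big)\le2\int_{\Omega_1}e^{2\phi_j}|Lw|^2+\frac Cs\int_{\Omega_1}W_j .
\]
Add the inequality for $j=1$ to four times the inequality for $j=2$. By \eqref{convex}, \eqref{mixed} and \eqref{positive}, for $s$ large,
\begin{equation}\label{almost}
\sum_{j=1}^2\int_{\Omega_1}\big(|S_j\psi_j|^2+W_j\big)\le C\sum_{j=1}^2\Big(\int_{\Omega_1}e^{2\phi_j}|Lw|^2+\int_{\omega'\times(0,1)}W_j\Big).
\end{equation}
Take $\zeta\in C_c^\infty(\omega\cap\Omega)$ with $\zeta=1$ on $\omega'$. Then
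\[
\int_{\Omega_1}\tau\zeta^2|\nabla\psi_j|^2=\int_{\Omega_1}\tau\zeta^2\psi_j(S_j\psi_j+q_j\psi_j)-2\int_{\Omega_1}\tau\zeta\psi_j\nabla\zeta\cdot\nabla\psi_j .
\]
Young's inequality gives
\[
\int_{\omega'\times(0,1)}W_j\le\frac Cs\int_{\Omega_1}|S_j\psi_j|^2+C\int_{\omega_1}\tau^3\psi_j^2 .
\]
For $s$ large, the first term on the right is absorbed in \eqref{almost}. Since $\phi_2\le\phi_1$, we obtain \eqref{carl}.
\end{proof}

\begin{corollary}\label{cor:obs}
There are $C,C_1>0$, depending only on $\Omega,\omega,M$, such that every solution of \eqref{FP} satisfies
\begin{equation}\label{obs}
\|\rho(t)\|_2\le Ce^{C_1/\e}\|\rho\|_{L^2(\omega_T)}\qquad\text{for }1\le t\le T .
\end{equation}
\end{corollary}

\begin{proof}
Choose $\zeta_i\in C_c^\infty(0,1)$ with $0\le\zeta_i\le1$, $\zeta_i=1$ on $[1/i,1-1/i]$ and $|\zeta_i'|\le Ci$. By \eqref{reg}, we can apply \eqref{carl} to $w=\zeta_i\rho$, for which
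\[
Lw=\e^{-1}(\zeta_i'-\zeta_i\nabla\cdot b)\rho .
\]
Where $\zeta_i'\ne0$ we have $e^{\phi_1}\le e^{-ci}$, so this term disappears as $i\to\infty$. Since $\e^{-2}\le\tau^3/s^3$, the term containing $\nabla\cdot b$ is absorbed for a large $s$ independent of $\e$, which we now fix. Hence
\[
\int_{\Omega_1}\tau^3e^{2\phi_1}\rho^2\le C\int_{\omega_1}\tau^3e^{2\phi_1}\rho^2 .
\]
The weight $\tau^3e^{2\phi_1}$ is at most $C$ everywhere, and at least $e^{-C/\e}$ for $t\in[\frac14,\frac34]$. So $\|\rho(t')\|_2\le Ce^{C/\e}\|\rho\|_{L^2(\omega_T)}$ for some $t'\in[\frac14,\frac34]$. Now apply \eqref{en1} between $t'$ and $t$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

Throughout this section, $\rho$ solves \eqref{FP} on $[0,T]$ and $\mathcal O:=\|\rho\|_{L^2(\omega_T)}$. By \eqref{dual}, $\K$ and $\K_\infty$ are the suprema of $\|\rho(T)\|_2/\mathcal O$ and $\|\rho(T)\|_1/\mathcal O$.

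\subsection{Proof of Theorem \ref{thm:upper}}

\textbf{Step 1. Proof of (1).}
Choose an integer $m$ with $mc_0\ge C_1$, and put
\[
T_2:=1+mT_0+C_1,\qquad T_*:=T_2+T_0 .
\]
Applying \eqref{diss} $m$ times, and then \eqref{obs}, we get
\[
\|\rho(1+mT_0)\|_1\le Ce^{-mc_0/\e}\|\rho(1)\|_1+C\mathcal O\le C\mathcal O .
\]
For $t\ge T_2$, estimate \eqref{en1} gives
\[
\|\rho(t)\|_2\le e^{-C_1/\e}\|\rho(1+mT_0)\|_2+C\e^{-d/2}\mathcal O .
\]
Using \eqref{obs} again, and \eqref{markov}, we conclude that
\begin{equation}\label{poly}
\|\rho(t)\|_1\le C\mathcal O,\qquad\|\rho(t)\|_2\le C\e^{-d/2}\mathcal O\qquad\text{for }T_2\le t\le T .
\end{equation}

\textbf{Step 2. Proof of (2) and (3).}
We apply Proposition \ref{prop:diss} with $s=T-T_0\ge T_2$. By \eqref{gsmall} and \eqref{poly}, $\|g_\sigma\|_2\le C\mathcal O$. Put
\[
z_j(t):=U(t,\sigma_j)\big(\one_\omega|\rho(\sigma_j)|\big).
\]
In view of \eqref{split} and \eqref{average}, it suffices to prove that
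\begin{equation}\label{goal}
\|z_j(T)\|_2\le C\|\rho(\sigma_j)\|_{L^2(\omega)}+C\mathcal O,
\end{equation}
with $C$ independent of $j$ and $\sigma$. In case (2) we have $b\cdot\n\le0$ on $\Gamma\times[s,T]$, so \eqref{goal} follows from \eqref{en2} with $\chi=1$.

In case (3), let $s_1:=T-T_1$, so that $T_2\le s_1\le s$. The set
\[
F:=\{(\gamma(t),t):\ \gamma\text{ is a trajectory on }[s_1,T],\ t\in[s,T]\}
\]
is compact by Lemma \ref{lem:flow}. By assumption, it is disjoint from the closure $\Sigma$ of the set $\{(x,t)\in\Gamma\times[s,T]:b\cdot\n>0\}$. Choose $r>0$ and a Lipschitz function $\chi$, with values in $[0,1]$, that vanishes on $\Sigma$ and equals $1$ within distance $r$ of $F$.

Decompose $|\rho(s_1)|$ at the scale given by Corollary \ref{cor:tube} for this $r$ and $T'=T_1$. Together with \eqref{poly}, this yields
\[
\big\|(1-\chi)\,U(t,s_1)|\rho(s_1)|\,\big\|_1\le Ce^{-c/\e}\|\rho(s_1)\|_1\le Ce^{-c/\e}\mathcal O\qquad\text{for }t\in[s,T].
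\]
By \eqref{markov}, $0\le z_j(t)\le U(t,s_1)|\rho(s_1)|$. Hence \eqref{en2} gives
\[
\frac d{dt}\|z_j\|_2^2\le C\|z_j\|_2^2+C\e^{-d-1}e^{-2c/\e}\mathcal O^2\qquad\text{on }[\sigma_j,T].
\]
Gr\"onwall's lemma gives \eqref{goal}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\gamma(t):=\Phi(T-t)$, and let $\rho(0)$ be the indicator function of $\Omega\cap B(x_0,\sqrt\e)$ divided by the measure of this set. Then $\rho\ge0$, $\|\rho(t)\|_1=1$ and $\|\rho(0)\|_2^2\le C\e^{-d/2}$. By \eqref{agmon}, with $a:=a(T)$,
\begin{equation}\label{gauss}
\int_\Omega\rho(t)\,e^{a|x-\gamma(t)|^2/\e}\le C\qquad\text{for }0\le t\le T .
\end{equation}
In particular, the mass of $\rho(t)$ outside $B(\gamma(t),R\sqrt\e)$ is at most $Ce^{-aR^2}$.

\smallskip\textbf{Step 1. Proof of (1).}
Fix $r>0$. Let $\zeta(x,t)\in[0,1]$ be Lipschitz, equal to $0$ when $|x-\gamma(t)|\le r/2$ and to $1$ when $|x-\gamma(t)|\ge r$. By \eqref{gauss}, $\|\zeta\rho\|_1\le Ce^{-ar^2/(4\e)}$. By \eqref{en0} and \eqref{en1}, $\int_0^T\|\rho\|_{H^1}^2\le C\e^{-d-2}$. Applying \eqref{nash} to $\zeta\rho$ with $\delta^d=e^{-ar^2/(4\e)}$, we obtain
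\begin{equation}\label{far}
\int_0^T\int_{\Omega\setminus B(\gamma(t),r)}\rho^2\le C_re^{-c_r/\e}.
\end{equation}
If $\gamma$ avoids $\overline\omega$, it follows that $\mathcal O\le Ce^{-c/\e}$. Since $\|\rho(T)\|_1=1$, statement (1) follows from \eqref{dual}.

\smallskip\textbf{Step 2. Proof of (2) and (3a).}
From now on $\omega\subset\subset\Omega$. Put $r:=\frac14\dist(\omega,\Gamma)$ and $E:=\|\rho\|_2^2$. We claim that
\begin{equation}\label{interior}
E(t)\le C\e^{-d/2}\qquad\text{whenever }\dist(\gamma(t),\omega)\le r .
\end{equation}
Let $h:=\min(1,r/M)$ and $s:=\max(0,t-h)$. On $[s,t]$ we have $\dist(\gamma,\Gamma)\ge2r$. Apply \eqref{en2} with $\chi=\min(1,\dist(x,\Gamma)/r)$. By \eqref{gauss},
\[
E'+\e\|\nabla\rho\|_2^2\le CE+C\qquad\text{on }[s,t].
\]
If $s=0$, Gr\"onwall's lemma gives \eqref{interior}. Otherwise $t-s=h$, and we apply \eqref{nash} at time $t'\in(s,t)$ with $\delta^2=\e(t'-s)/d$. This gives
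\[
\frac d{dt'}\big((t'-s)^dE\big)\le C(t'-s)^dE+C\e^{-d/2}(t'-s)^{d/2-1},
\]
and integration again gives \eqref{interior}.

For $0<r'\le r$, use \eqref{interior} at the times when $\dist(\gamma(t),\omega)\le r'$, and \eqref{far} with radius $r'$ at the other times. Letting first $\e\to0$ and then $r'\to0$, we find
\begin{equation}\label{Obound}
\limsup_{\e\to0}\e^{d/2}\mathcal O^2\le C\,\big|\{t\in[0,T]:\gamma(t)\in\overline\omega\}\big| .
\end{equation}
On the other hand, for a fixed large $R$, half of the mass of $\rho(T)$ lies in $B(\gamma(T),R\sqrt\e)$. The Cauchy--Schwarz inequality gives $\|\rho(T)\|_2^2\ge c\,\e^{-d/2}$. Together with \eqref{Obound}, this proves (2) and (3a).

\smallskip\textbf{Step 3. Concentration near $\Gamma$ increases the cost.}
In the remaining cases $\gamma(T)\in\Gamma$. We write $\n_0:=\n(\gamma(T))$. We claim that, for each $p>0$, there is $c_p>0$ such that, for small $\e$ and all $w>0$,
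\begin{equation}\label{layer}
\int_{\Omega\cap\{D\le w\}}\rho(T)\ge p\quad\Longrightarrow\quad\K^2\ge c_p\frac{\sqrt\e}w .
\end{equation}
Indeed, for a suitable $R=R(p)$, the set $\{0<D\le w\}\cap B(\gamma(T),R\sqrt\e)$ carries mass at least $p/2$. Near $\gamma(T)$ we have $\n_0\cdot\nabla D\le-\frac12$. So every line parallel to $\n_0$ meets this set in length at most $2w$, and its volume is at most $C_pw\,\e^{(d-1)/2}$. Hence $\|\rho(T)\|_2^2\ge c_pw^{-1}\e^{-(d-1)/2}$, and \eqref{layer} follows from \eqref{Obound}.

\smallskip\textbf{Step 4. Proof of (4).}
Here $b\cdot\nabla D<0$ at $(\gamma(T),T)$. We can therefore choose $h,r,\beta>0$ such that, for $t\in[T-h,T]$ and small $\e$,
\[
\gamma(t)\in\Gamma,\qquad b\cdot\nabla D+\e\Delta D\le-2\beta\quad\text{in }\Omega\cap B(\gamma(t),r).
\]
Fix $\kappa>0$ with $\kappa\le\min(\beta,\ ar^2/\|D\|_\infty,\ 4a\beta h)$, and let $\psi:=\cosh(\kappa D/\e)$. Then $\partial_\n\psi=0$ on $\Gamma$. Since $\sinh\ge\cosh-1$ on $[0,\infty)$, we have in $\Omega\cap B(\gamma(t),r)$
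\[
\mathcal L\psi\le\frac\kappa\e\Big(-2\beta\sinh\frac{\kappa D}\e+\kappa\cosh\frac{\kappa D}\e\Big)\le\frac{\kappa\beta}\e(2-\psi).
\]
In the rest of $\Omega$, we have $|\mathcal L\psi|+\e^{-1}\psi\le C\e^{-1}e^{ar^2/\e}$, and the mass of $\rho$ there is at most $Ce^{-ar^2/\e}$. By \eqref{test}, the function $Y:=\int_\Omega\rho\psi$ satisfies
\[
\e Y'\le C-\kappa\beta Y\qquad\text{on }[T-h,T].
\]
At time $T-h$ we have $\gamma\in\Gamma$, so
\[
\kappa D(x)\le\kappa|x-\gamma|\le a|x-\gamma|^2+\frac{\kappa^2}{4a}.
\]
By \eqref{gauss}, $Y(T-h)\le Ce^{\kappa^2/(4a\e)}\le Ce^{\kappa\beta h/\e}$. Hence $Y(T)\le C$. It follows that half of the mass of $\rho(T)$ lies in $\{D\le C'\e\}$ for a fixed $C'$. Now \eqref{layer} gives $\K^2\ge c\,\e^{-1/2}$.

\smallskip\textbf{Step 5. Proof of (3b).}
Choose $t_1<T$ such that $\gamma(t)\in\Omega$ for $t\in[t_1,T)$. On this interval $\dot\gamma=b(\gamma,t)$. Put $z(t):=D(\gamma(t))$. We first show that there is $p>0$ such that, for each $t<T$ close enough to $T$,
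\begin{equation}\label{ahead}
\int_{\Omega\cap\{D\le z(t)\}}\rho(t)\ge p\qquad\text{for small }\e .
\end{equation}
The smallness of $\e$ may depend on $t$, but $p$ does not.

Fix $R$ such that half of the mass of $\rho(t_1)$ lies in $B(\gamma(t_1),R\sqrt\e/2)$. Define
\[
v:=\frac{x-\gamma(t)}{\sqrt\e},\qquad v_0(t):=3R\,\frac{t-t_1}{T-t_1}\,\n_0,\qquad g:=R^2-|v-v_0(t)|^2 .
\]
Where $g>0$ we have $|v|\le4R$ and $\e|\nabla g|^2=4(R^2-g)$. There, too,
\[
\mathcal Lg=-2(v-v_0)\cdot\Big(\frac{b(x,t)-b(\gamma,t)}{\sqrt\e}-\dot v_0\Big)-2d
\]
is bounded independently of $\e$. Consequently, on $\{g>0\}$,
\[
\mathcal L(g^2)=2g\,\mathcal Lg+8(R^2-g)\ge8R^2-Cg\ge-C'g^2 .
\]
Fix $t<T$, and write $g_+:=\max(g,0)$. For small $\e$, the function $g_+^2$ vanishes near $\Gamma$ at all times in $[t_1,t]$. By \eqref{test},
\[
\int_\Omega\rho(t)g_+^2\ge e^{-C'(T-t_1)}\int_\Omega\rho(t_1)g_+^2\ge\frac9{32}R^4e^{-C'(T-t_1)} .
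\]
So $\rho(t)$ has mass at least $p:=\frac9{32}e^{-C'(T-t_1)}$ in $\{g>0\}$. On this set, Taylor's formula gives
\[
D(x)-z(t)\le\sqrt\e\,\big(\nabla D(\gamma(t))\cdot v_0(t)+R\big)+C\e .
\]
The expression in parentheses tends to $-2R$ as $t\to T$. This proves \eqref{ahead}.

Next, let $f:\R\to[0,1]$ be smooth, with $f=1$ on $(-\infty,0]$ and $f=0$ on $[1,\infty)$. For $\delta\in(0,1)$, put
\[
\psi(x,t):=f\Big(\frac{D(x)-z(t)}{\delta\sqrt\e}\Big).
\]
On $\Gamma$ the argument of $f$ is nonpositive, so $\partial_\n\psi=0$. Since $z'=b(\gamma,t)\cdot\nabla D(\gamma)$ and $b\cdot\nabla D$ is Lipschitz,
\[
|\mathcal L\psi|\le C\delta^{-2}\Big(1+\frac{|x-\gamma(t)|}{\sqrt\e}\Big).
\]
We use \eqref{test}, \eqref{gauss} and \eqref{ahead}, and recall that $z(T)=0$. For $t$ close to $T$ and $\e$ small, we obtain
\[
\int_{\Omega\cap\{D\le\delta\sqrt\e\}}\rho(T)\ge\int_\Omega\rho(T)\psi(T)\ge p-C\delta^{-2}(T-t).
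\]
Given $\delta$, fix $t$ so that the right-hand side is at least $p/2$. Then \eqref{layer} gives
\[
\liminf_{\e\to0}\K^2\ge\frac{c_{p/2}}\delta .
\]
Since $\delta$ is arbitrary, $\K\to\infty$.\qed

\subsection{Proof of Theorem \ref{thm:iff}}

Under (G1), let $T_0,r_0,\omega'$ be given by Proposition \ref{prop:aut}.

(1) The compact sets $\Psi_t(\Ob)$ decrease as $t$ increases. By (G2), there is $t_*$ such that $\Psi_t(\Ob)\cap\Gamma=\varnothing$ for $t\ge t_*$. Theorem \ref{thm:upper}(3) then applies with $T_1=t_*+T_0$, both for $\omega$ and for $\omega'$.

(2) The upper bounds follow from Theorem \ref{thm:upper}(1). Let $T>0$. Since $\mathcal A$ meets $\Gamma$, there is $x$ with $\Psi_{T+T_0}(x)\in\Gamma$. By \eqref{RFC}, $\Psi_{t_1}(x)\in\omega\subset\Omega$ for some $t_1\in[T,T+T_0]$. Let $t_2>t_1$ be the first time after $t_1$ at which this orbit reaches $\Gamma$. Theorem \ref{thm:lower}(3b) applies with $x_0=\Psi_{t_2-T}(x)$.

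(3) By (1) and (2), it remains to treat the case where (G1) fails. Some orbit then avoids $\omega$, so it spends zero time in $\overline\omega$. By Theorem \ref{thm:lower}(3a), $\K\to\infty$ for every $T$.

(4) If (G1) and (G2) hold, the required bound was obtained in the proof of (1). Conversely, consider any open set $\omega'\subset\subset\omega$. If (G1) fails, some orbit avoids $\overline{\omega'}$, and Theorem \ref{thm:lower}(1) applies. If (G1) holds and (G2) fails, then $\K(\e,T,\omega')\ge\K(\e,T,\omega)\to\infty$ by (2).\qed

\subsection{Verification of Example \ref{ex}}\label{sec:ex}

Here $b=(x-x_*)^\perp+\alpha(x-x_*)$. Since $(x-x_*)\cdot\n\ge\frac12$ on $\Gamma$, every trajectory satisfies
\begin{equation}\label{lyap}
\frac d{dt}|\gamma-x_*|^2\le2\alpha|\gamma-x_*|^2-\ell .
\end{equation}

If $\alpha<0$, all orbits converge uniformly to $x_*\in\omega$. So (G1) holds and $\mathcal A=\{x_*\}$, and Theorem \ref{thm:iff}(1) applies.

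If $\alpha=0$, then \eqref{lyap} gives $\int_0^\infty\ell<\infty$. On $[t,t+2\pi]$, an orbit therefore stays within $o(1)$ of a full circle centred at $x_*$, as $t\to\infty$. This circle has radius at most $\frac12+o(1)$, because the orbit stays in $\Ob$. The orbit thus passes arbitrarily close to $[0,x_*]$, which proves (G1). The circle of radius $\frac12$ is a periodic orbit that touches $\Gamma$, so (G2) fails and Theorem \ref{thm:iff}(2) applies.

If $\alpha>0$ is small, \eqref{RFC} still holds, with a smaller radius, by \eqref{stab}. This gives the upper bounds. An orbit starting from $x\ne x_*$ never reaches $x_*$, and it would be unbounded if $\ell$ vanished for all large times. Hence, at arbitrarily large times, it lies at a point of $\Gamma$ where $b\cdot\n>0$. It stays on $\Gamma$ for a short time afterwards, since $b\cdot\nabla D<0$ nearby. After a shift in time, Theorem \ref{thm:lower}(4) applies.

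If $\alpha\ge1/\sqrt3$, then $b\cdot\n\ge0$ on $\Gamma$. The integral curves on $\Gamma$ of the tangential part of $b$ are then trajectories, and Theorem \ref{thm:lower}(1) applies.

\section{Open problems}\label{sec:open}

The following questions are not settled by our results.
\begin{itemize}
\item When \eqref{RFC} and the hypotheses of Theorem \ref{thm:lower}(4) both hold, the cost in large time lies between $c\,\e^{-1/4}$ and $C\e^{-d/2}$. What is the exact power, in terms of the reflected flow?
\item What happens when an orbit avoids $\omega$ but spends a positive time on $\partial\omega$? This is the case excluded in Theorem \ref{thm:iff}(3).
\item What is the least time for which the cost is bounded under (G1) and (G2)?
\item The case of a merely bounded velocity, raised in \cite{E23}, is not covered here. Both Proposition \ref{prop:agmon} and Proposition \ref{prop:carl} use the Lipschitz bound.
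\end{itemize}

\end{document}
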